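# On Projections That Look Alike: A Zero–One Law for the Diaconis–Freedman Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a distribution on $\mathbb R^q$ with $q$ large. It is known exactly when almost all low-dimensional projections of $P$ resemble one distribution $Q$. We ask whether a fixed proportion of them, say one third, can resemble $Q$ while the others do not. The answer is no: asymptotically the proportion is zero or one. This needs no moment conditions and holds for projections of any dimension. For bounded $P$ and a smooth metric the law persists at every resolution $q^{-\beta}$, where a proportion $\delta$ controls the remaining projections with the optimal power $\delta^{-2\lceil\beta\rceil}$. Consequently, two random projections of an arbitrary data set reveal the typical distance between its projections, up to a constant factor. This fails as soon as the sample size may grow faster than every power of $q$.

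## 1 Introduction

Whoever explores a high-dimensional distribution through its projections sees only a few of them. Diaconis and Freedman (1984) gave conditions under which nearly all projections look the same; see also Sudakov (1978). To be specific, let $P=P^{(q)}$ be a distribution on $\mathbb R^q$, let $\Gamma$ be a uniformly distributed $q\times d$ matrix with orthonormal columns, and let $\Gamma^\top P$ be the image of $P$ under $x\mapsto\Gamma^\top x$. Dümbgen and Zerial (2011) proved that the conditions of Diaconis and Freedman are also necessary for $\Gamma^\top P$ to converge in probability to a fixed distribution $Q$.

Their theorem tells us when the proportion of projections near $Q$ tends to one. Can this proportion tend to a number strictly between zero and one? If it could, agreement among the first few projections would say little about the others. Concentration of measure does not decide the question. The map $\gamma\mapsto\gamma^\top P$ may have a Lipschitz constant of order $\sqrt q$, and a function such as $\sqrt q\max(\gamma_{11},0)$ is constant on exactly half of its domain.

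Section 2 shows that intermediate limits do not occur. This follows from an inequality which holds for all $P$, $Q$, $d$ and $q$. Section 3 treats small differences between projections, which Dümbgen and Zerial studied for random samples. We determine the price of a finer resolution and apply the result to arbitrary deterministic data sets.

The quantitative theory of the effect (Meckes 2012; Reeves 2017; Bobkov, Chistyakov and Götze 2023) starts from assumptions on $P$. The converse of Dümbgen and Zerial was extended by Wee and Tatikonda (2023) to Gaussian limits with a random mean. Both converses use information on almost all projections.

Information on a set of directions of positive measure is used in the sharp Cramér–Wold theorem of Cuesta-Albertos, Fraiman and Ransford (2007). Cholaquidis and Hernández-Banadik (2026) give a sequential version, and arXiv:2612.32456 studies stability for compactly supported laws. These results concern a fixed space and assume moment determinacy, without which such uniqueness statements are false. In our setting high dimension replaces that assumption.

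All proofs are in Section 4. The zero–one law rests on a Gaussian integration by parts along a partial dilation. The results of Section 3 use the needle decomposition of Klartag (2017).

## 2 The Zero–One Law

Throughout, $q\ge3$ and $1\le d<q$. The random vectors $X,\tilde X$ are independent with distribution $P$, and $P_*:=\mathcal L(X/\sqrt q)$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\mathcal N_{d,v}$ for the centered Gaussian distribution with covariance $vI_d$. The distance $D_{\rm BL}(Q,Q')$ is the supremum of $|\int g\,dQ-\int g\,dQ'|$ over all $1$-Lipschitz functions $g:\mathbb R^d\to[-1,1]$.

**Theorem 2.1.** *Fix $d$ and a distribution $Q$ on $\mathbb R^d$. As $q\to\infty$, the following assertions are equivalent.*

**(A0)** *For some $\delta>0$ and all $\epsilon>0$,*
$$\liminf_{q\to\infty}\ \mathbb P\big(D_{\rm BL}(\Gamma^\top P,Q)\le\epsilon\big)\ \ge\ \delta .$$

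**(A1)** $D_{\rm BL}(\Gamma^\top P,Q)\to_p0$.

**(A2)** $X^\top\tilde X/q\to_p0$, *and $\mathcal L(\|X\|^2/q)$ converges weakly to a distribution $R$ with $Q=\int\mathcal N_{d,v}\,R(dv)$.*

The equivalence of (A1) and (A2) is Theorem 2.1 of Dümbgen and Zerial (2011). What is new is that (A0) suffices. The Portmanteau theorem yields the following consequence.

**Corollary 2.2.** *Suppose that $\Gamma^\top P$ converges in law to a random distribution $\widehat Q$ on $\mathbb R^d$. Then either $\widehat Q$ is almost surely constant, or $\mathbb P(\widehat Q=Q)=0$ for every $Q$.*

Behind Theorem 2.1 is a nonasymptotic bound.

**Theorem 2.3.** *There is a universal constant $C$ with the following property. Let $P$ and $Q$ be arbitrary distributions on $\mathbb R^q$ and $\mathbb R^d$, and suppose that $\mathbb P(D_{\rm BL}(\Gamma^\top P,Q)\le\epsilon)\ge\delta>0$. Then for all $r\ge1$,*
$$\mathbb E\,D_{\rm BL}(\Gamma^\top P,Q)\ \le\ 4\,Q\{y:|y_1|>r\}+C\,r\,\delta^{-2}(\epsilon+q^{-1/2})^{1/24}.$$

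Let $q\to\infty$, then $\epsilon\downarrow0$, and finally $r\to\infty$. This shows that (A0) implies (A1), and so proves Theorem 2.1. The same argument applies when $d$ and $Q$ depend on $q$ in any way, provided that the first marginals of $Q^{(q)}$ are tight. In particular, the zero–one law is not confined to the range $d\lesssim\log q/\log\log q$ of Meckes (2012).

The main step towards Theorem 2.3 uses a single real-valued feature of each projection. Define
$$T:=\int\frac{1}{1+y_1^2}\,\Gamma^\top P(dy),\qquad \lambda(P):=\max_{\|u\|=1}\int\frac{(u^\top x)^2}{(1+\|x\|^2)^2}\,P_*(dx).$$

**Theorem 2.4.** *There is a universal constant $C$ such that for all $P$ and $\epsilon\ge0$,*
$$\lambda(P)\ \sup_{a\in\mathbb R}\ \mathbb P(|T-a|\le\epsilon)^3\ \le\ C(\epsilon+q^{-1/2})^{1/4}.$$

Here $\lambda(P)$ is the largest eigenvalue of $K:=\int xx^\top(1+\|x\|^2)^{-2}P_*(dx)$, and $\lambda(P)^2\le\operatorname{tr}K^2\le\lambda(P)$. If $\|X\|^2/q$ is tight, then $\lambda(P)\to0$ is therefore equivalent to $X^\top\tilde X/q\to_p0$. Thus the orthogonality condition in (A2) follows once the number $T$ is nearly constant on a nonvanishing proportion of the projections. The exponents in Theorems 2.3 and 2.4 are not claimed to be optimal.

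**Example 2.5** (High dimension is needed). The following type of construction is well known; cf. Bélisle, Massé and Ransford (1997). Let $g\ne0$ be a smooth, even, real function on $\mathbb R^q$, supported by two small balls around $\pm e_1$. Its inverse Fourier transform is real, has integral zero and decays faster than the multivariate Cauchy density. Hence $e^{-\|t\|}+cg(t)$ is a characteristic function for small $c>0$. The proportion of its one-dimensional projections which are exactly standard Cauchy lies strictly between zero and one.

**Example 2.6** (Tightness is needed). Let $d=1$, let $W$ be uniform on $[0,1]$, and put $X=e^{qW}e_1$ and $Q^{(q)}=\mathcal L(e^{qW})$. If $\Gamma_{11}>0$, the total variation distance between $\Gamma^\top P$ and $Q^{(q)}$ is at most $|\log\Gamma_{11}|/q=o_p(1)$. If $\Gamma_{11}<0$, then $D_{\rm BL}(\Gamma^\top P,Q^{(q)})\ge1$. So asymptotically exactly half of the projections resemble $Q^{(q)}$.

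**Remark 2.7** (Inference from two projections). Let $\Gamma_1,\Gamma_2,\dots$ be independent copies of $\Gamma$. A random variable $W$ with distribution function $H$ satisfies $\mathbb P(H(W)\ge\alpha)\ge1-\alpha$. Hence, with probability at least $1-\alpha$, the hypothesis of Theorem 2.3 holds with
$$Q=\Gamma_1^\top P,\qquad\epsilon=D_{\rm BL}(\Gamma_1^\top P,\Gamma_2^\top P),\qquad\delta=\alpha .$$
This gives an upper confidence bound for the average distance of all projections from the first one. It is computed from two projections and is valid for every $P$.

## 3 Small Differences and Empirical Distributions

**Finer resolutions.** Under (A2) most projections are close to each other. One may still ask whether a proportion of them can be much closer than the rest. We measure this by
$$D(Q,Q'):=\sup_{t\in\mathbb R^d}e^{-\|t\|}\,|\varphi_Q(t)-\varphi_{Q'}(t)|,$$
where $\varphi_Q$ is the characteristic function of $Q$. For fixed $d$, this metrizes weak convergence.

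**Theorem 3.1.** *Let $M\ge1$ and $\|X\|^2\le Mq$ almost surely. Suppose that $\mathbb P(D(\Gamma^\top P,Q)\le\epsilon)\ge\delta>0$ for some distribution $Q$. Then for every integer $j\ge1$,*
$$\mathbb E\,D(\Gamma^\top P,Q)\ \le\ C\log^{2j}(e/\delta)\,\big(\epsilon\,\delta^{-2j}+q^{-j}\big),$$
*where $C$ depends only on $j$ and $M$.*

The bound is linear in $\epsilon$. So if a fixed proportion of the projections lies within $q^{-\beta}$ of some $Q^{(q)}$, then $D(\Gamma^\top P,Q^{(q)})=O_p(q^{-\beta})$, however large $\beta$ may be.

Some smoothness of the metric is necessary. With $e^{-qW}$ in place of $e^{qW}$, Example 2.6 has bounded $X$ and violates the corresponding inequality for the Kolmogorov–Smirnov distance.

The next result shows that the trade-off between $\delta^{-2j}$ and $q^{-j}$ is exact.

**Theorem 3.2.** *Let $d=1$, and let $N$ be standard Gaussian. For each integer $j\ge0$ there are distributions $P^{(q)}$ with $\|X\|^2\le3q$ such that*
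$$q^j\,D(\Gamma^\top P,\mathcal N_{1,1})\ \to_{\mathcal L}\ \Psi_j(|N|),$$
*where $0<\Psi_j(s)\le C_js^{2j+2}$ for all $s>0$.*

For these distributions the mean distance is at least of order $q^{-j}$. Yet for any small $\delta$, a proportion $\delta$ of the projections eventually lies within $C_j'\delta^{2j+2}q^{-j}$ of $\mathcal N_{1,1}$. Hence a general bound
$$\mathbb E\,D(\Gamma^\top P,Q)\le C\epsilon\,\delta^{-a}+C(\delta)\,q^{-\beta},\qquad\beta>0,$$
is true for $a>2\lceil\beta\rceil$ by Theorem 3.1, and false for $a<2\lceil\beta\rceil$ by Theorem 3.2 with $j=\lceil\beta\rceil-1$.

**Comparing projections of one data set.** Fix $d\ge1$ and $M\ge3$. Call deterministic points $X_1,\dots,X_n\in\mathbb R^q$ a *normalized data set* if $M^{-1}\le\max_i\|X_i\|^2/q\le M$. Any nonzero data set can be normalized by a change of scale. Let $\widehat P$ be its empirical distribution, and put
$$\Delta_{12}:=D(\Gamma_1^\top\widehat P,\Gamma_2^\top\widehat P),\qquad\Delta_{34}:=D(\Gamma_3^\top\widehat P,\Gamma_4^\top\widehat P).$$

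**Theorem 3.3.** *For sample sizes $n=n(q)$ the following assertions are equivalent.*

**(B1)** $\log n=O(\log q)$.

**(B2)** $\Delta_{34}/\Delta_{12}=O_p(1)$ *for every sequence of normalized data sets of size $n$.*

*Moreover, let $n=o(q^j)$ for an integer $j\ge1$, and let $0<\alpha<1$. Then for all large $q$ and every normalized data set,*
$$\mathbb P\Big(\mathbb E\Delta_{34}\le C\big(\alpha^{-1}\log(e/\alpha)\big)^{2j}\Delta_{12}\Big)\ \ge\ 1-\alpha,\tag{1}$$
*where $C$ depends only on $j$ and $M$.*

Neither a sampling model nor condition (A2) is assumed here.

## 4 Proofs

We write $\Theta:=\sqrt q\,\Gamma e_1$ and regard $\Gamma$ as the first $d$ columns of a Haar distributed element of $SO(q)$. In the Hilbert–Schmidt metric this group has Ricci curvature $(q-2)/4$ (Anderson, Guionnet and Zeitouni 2010, Appendix F). By the resulting Poincaré inequality, an $L$-Lipschitz function of $\Gamma$ has variance at most $4L^2/(q-2)$.

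### 4.1 Two auxiliary inequalities

The first lemma is a known consequence of Hermite expansions; cf. Guo and Zhang (2022). Let $Z$ be standard Gaussian in $\mathbb R^q$ and $N$ standard Gaussian in $\mathbb R$.

**Lemma 4.1.** *Let $\nu$ be a finite measure. Let unit vectors $u_x\in\mathbb R^q$ and functions $g_x$ depend measurably on $x$, with $\int(\mathbb Eg_x(N)^2)^{1/2}\nu(dx)<\infty$. With $\Sigma:=\int u_xu_x^\top\nu(dx)$,*
$$\operatorname{Var}\Big(\int g_x(u_x^\top Z)\,\nu(dx)\Big)\ \le\ \|\Sigma\|\int\operatorname{Var}(g_x(N))\,\nu(dx).$$

**Proof.** Let $c_i(x)$ be the coefficients of $g_x$ in the orthonormal Hermite basis. The left side equals $\sum_{i\ge1}\|\int c_i(x)u_x^{\otimes i}\nu(dx)\|^2$. View a tensor $B$ of order $i$ and Euclidean norm one as a $q^{i-1}\times q$ matrix. Then
$$\int\langle B,u_x^{\otimes i}\rangle^2\,\nu(dx)\le\int\|Bu_x\|^2\,\nu(dx)=\operatorname{tr}(B\Sigma B^\top)\le\|\Sigma\|.$$
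By Cauchy–Schwarz the $i$-th summand is at most $\|\Sigma\|\int c_i^2\,d\nu$. Now sum over $i$. $\square$

**Lemma 4.2.** *Let $\phi$ be a $C^k$ function on an interval $I$. Suppose that $|\phi|\le\epsilon$ on a set $E\subset I\cap[-h,h]$ of Lebesgue measure at least $a>0$.*

*(i) If $\phi$ is real, then $\inf_I|\phi^{(k)}|\le C_k\,\epsilon\,a^{-k}$.*

*(ii) For all $s\in I$,*
$$|\phi(s)|\le C_k\Big(\epsilon\Big(\frac{|s|+h}a\Big)^{k-1}+(|s|+h)^k\sup_I|\phi^{(k)}|\Big).$$

**Proof.** Choose successively $k+1$ points of $E$ with mutual distances at least $a/(2k+2)$. For real $\phi$, the divided difference at these points is a value of $\phi^{(k)}/k!$, which gives (i). For (ii), apply Lagrange's interpolation formula with remainder at $k$ of the points to the real and imaginary parts of $\phi$. $\square$

### 4.2 Proofs for Section 2

In this subsection $c,C>0$ are universal constants.

A smooth Gaussian functional has no atoms where its gradient is nonzero; this idea goes back to the criterion of Bouleau and Hirsch (1991). Our functional decreases along rays, but integration by parts in the radial direction costs a factor $\sqrt q$. We therefore dilate only a suitable subspace and show that monotonicity survives averaging over the other coordinates.

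**Proof of Theorem 2.4.** Put $f(y):=(1+y^2)^{-1}$ and $F(z):=\int f(z^\top x)P_*(dx)$, so that $T=F(\Theta)$. Write $\lambda=\lambda(P)$. We first show that for $0<\epsilon\le1$,
$$\lambda\,\delta^3\le C\epsilon^{1/4},\qquad\text{where }\delta:=\mathbb P(|F(Z)-a|\le\epsilon).\tag{2}$$
We may assume that $\delta>0$.

*Step 1: Truncation.* Let $b:=1/(\epsilon\delta)$, let $\mu$ be the restriction of $P_*$ to $\{\|x\|\le b\}$, and let $F_o(z):=\int f(z^\top x)\mu(dx)$. Since $\mathbb Ef(Z^\top x)\le2/\|x\|$, the nonnegative variable $F(Z)-F_o(Z)$ has mean at most $2\epsilon\delta$. By Markov's inequality, the event
$$A:=\{|F_o(Z)-a|\le5\epsilon\}$$
has probability $p\ge\delta/2$.

*Step 2: Choice of a subspace.* Put $w(x):=(1+\|x\|)^{-1/2}$. For an orthogonal projection $\Pi$ write $x':=x-\Pi x$ and
$$\Sigma_\Pi:=\int_{\{x'\ne0\}}w(x)\,\frac{x'x'^\top}{\|x'\|}\,\mu(dx).$$
Then $\operatorname{tr}\Sigma_\Pi=\int w(x)\|x'\|\,\mu(dx)\le\sqrt b$.

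If $\Sigma_\Pi\neq0$, let $u$ be a leading unit eigenvector. It is orthogonal to the range of $\Pi$. Replacing $\Pi$ with $\Pi+uu^\top$ reduces $\|x'\|$ by at least $(u^\top x')^2/(2\|x'\|)$. So it reduces the trace by at least $\|\Sigma_\Pi\|/2$.

Start from $\Pi=u_ou_o^\top$, where $u_o$ attains the maximum defining $\lambda$, and iterate. For $m:=\lceil\epsilon^{-3/2}\rceil$, one of the first $m$ projections satisfies
$$\Pi u_o=u_o,\qquad\operatorname{rank}\Pi\le m,\qquad\|\Sigma_\Pi\|\le2\sqrt b/m.\tag{3}$$
Fix this $\Pi$, and define $U_x:=Z^\top\Pi x$, $V_x:=Z^\top x'$ and
$$J:=-Z^\top\Pi\,\nabla F_o(Z)=-\int U_x\,f'(U_x+V_x)\,\mu(dx),\qquad\bar J:=\mathbb E(J\mid\Pi Z).$$

*Step 3: Integration by parts.* Let $G$ be the function $F_o-a$, clipped to $[-5\epsilon,5\epsilon]$. It is Lipschitz. Since $\nabla F_o$ vanishes almost everywhere on each level set of $F_o$, we have $\nabla G(Z)=1_A\nabla F_o(Z)$ almost surely. Hence
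$$|\mathbb E(1_AJ)|=\big|\mathbb E\big(G(Z)(Z^\top\Pi Z-\operatorname{tr}\Pi)\big)\big|\le5\epsilon\sqrt{2m}.\tag{4}$$

*Step 4: A lower bound for $\bar J$.* From $f(y)=\int_0^\infty e^{-s-sy^2}ds$ we obtain, for $v\ge0$,
$$-y\,\mathbb Ef'(y+\sqrt vN)=2y^2\int_0^\infty\frac{s\,e^{-s}}{(1+2sv)^{3/2}}\exp\Big(-\frac{sy^2}{1+2sv}\Big)ds\ \ge\ \frac{2y^2}{(1+3v+y^2)^2}.$$
The inequality uses $1\le1+2sv\le e^{2sv}$. Writing $U_x=\|\Pi x\|N_x$ with $N_x$ standard Gaussian, we get
$$\bar J\ \ge\ 2\int\frac{\|\Pi x\|^2}{(1+\|x\|^2)^2}\,\frac{N_x^2}{(3+N_x^2)^2}\,\mu(dx).$$
The event $\{p/2\le|N_x|\le4/p\}$ fails with probability at most $0.4p+p^2/16\le p/2$. On this event the second fraction is at least $cp^2$. Together with $\|\Pi x\|\ge|u_o^\top x|$ this gives
$$\mathbb E(1_A\bar J)\ \ge\ cp^3(\lambda-b^{-2})\ \ge\ cp^3(\lambda-\epsilon^2).\tag{5}$$

*Step 5: $J$ is close to $\bar J$.* Fix $x$, and let $v:=\|x'\|^2$ and $Y:=U_x+V_x$. Gaussian regression gives $\mathbb E(U_x^2\mid Y)\le Y^2+v$. For $i=1,2$ the function $(1+y^2)f^{(i)}(y)^2$ is bounded and integrable, and $Y$ is centered Gaussian with variance $\|x\|^2$. Therefore
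$$\mathbb E\big(U_x^2f^{(i)}(Y)^2\big)\le C(1+v)\,w(x)^2.$$
The conditional variance of $f'(Y)$ given $\Pi Z$ is at most $\mathbb E(f'(Y)^2\mid\Pi Z)$. By the Gaussian Poincaré inequality it is also at most $v\,\mathbb E(f''(Y)^2\mid\Pi Z)$. Since $\min(1,v)(1+v)\le2v$,
$$\mathbb E\operatorname{Var}\big(U_xf'(Y)\mid\Pi Z\big)\le C\,w(x)^2\|x'\|^2 .$$
Points with $x'=0$ do not contribute to $J-\bar J$. For the others, apply Lemma 4.1 conditionally on $\Pi Z$, with
$$u_x=\frac{x'}{\|x'\|},\qquad\nu(dx)=w(x)\|x'\|\,\mu(dx),\qquad g_x(s)=\frac{U_xf'(U_x+\|x'\|s)}{w(x)\|x'\|}.$$
Taking expectations and using (3), we find
$$\mathbb E(J-\bar J)^2\le C\,\|\Sigma_\Pi\|\operatorname{tr}\Sigma_\Pi\le Cb/m.\tag{6}$$

*Step 6: Conclusion.* By (4), (5), (6) and Cauchy–Schwarz,
$$cp^3(\lambda-\epsilon^2)\le5\epsilon\sqrt{2m}+C\sqrt{pb/m}\le C\epsilon^{1/4}\sqrt{p/\delta}.$$
As $p\ge\delta/2$, this proves (2).

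It remains to pass from $Z$ to $\Theta$. Since $\lambda\le1$, we may assume $q\ge16$ and $\epsilon+q^{-1/2}\le1$. Write $Z=\rho\,\Theta$, where $\rho=\|Z\|/\sqrt q$ is independent of $\Theta$. From $|yf'(y)|\le1/2$ we get $|F(Z)-T|\le|\log\rho|/2$. By Chebyshev's inequality, $|\rho^2-1|\le2q^{-1/2}$ with probability at least $1/2$, and then $|\log\rho|\le2q^{-1/2}$. Thus
$$\mathbb P\big(|F(Z)-a|\le\epsilon+q^{-1/2}\big)\ge\tfrac12\,\mathbb P(|T-a|\le\epsilon),$$
and (2) completes the proof. $\square$

**Proof of Theorem 2.3.** We may assume that $\eta:=\epsilon+q^{-1/2}\le1$. The function $y\mapsto f(y_1)$ is admissible in the definition of $D_{\rm BL}$. So Theorem 2.4 gives $\lambda\le C\delta^{-3}\eta^{1/4}$.

Put $b:=\eta^{-1/24}$ and $\tau:=P_*\{\|x\|>b\}$. On the event $A:=\{D_{\rm BL}(\Gamma^\top P,Q)\le\epsilon\}$, the test function $\min((|y_1|-r)_+,1)$ shows that
$$P_*\{x:|\Theta^\top x|>2r\}\le Q\{|y_1|>r\}+\epsilon.$$
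The density of a coordinate of $\Theta$ is bounded by $C$. Hence $P_*\{x:\|x\|>b,\ |\Theta^\top x|\le2r\}$ has mean at most $Cr/b$, and it is at most $Cr/(b\delta)$ for some outcome in $A$. Consequently,
$$\tau\le Q\{|y_1|>r\}+\epsilon+Cr/(b\delta).\tag{7}$$

Now the concentration argument of Sudakov (1978) and Meckes (2012) applies. Let $P_o$ be the law of $X1\{\|X\|\le b\sqrt q\}$, and let $G(\gamma):=D_{\rm BL}(\gamma^\top P_o,Q)$. Then $|G(\gamma)-D_{\rm BL}(\gamma^\top P,Q)|\le2\tau$, and
$$|G(\gamma)-G(\tilde\gamma)|^2\le\int\|(\gamma-\tilde\gamma)^\top x\|^2P_o(dx)\le q\lambda(1+b^2)^2\|\gamma-\tilde\gamma\|_{\rm HS}^2 .$$
So $\operatorname{Var}G(\Gamma)\le Cb^4\lambda$. Since $G(\Gamma)\le\epsilon+2\tau$ on $A$, Chebyshev's inequality gives $\mathbb EG(\Gamma)\le\epsilon+2\tau+Cb^2\sqrt{\lambda/\delta}$. Therefore
$$\mathbb ED_{\rm BL}(\Gamma^\top P,Q)\le\epsilon+4\tau+Cb^2\delta^{-2}\eta^{1/8}.$$
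Insert (7) and note that $b^2\eta^{1/8}=b^{-1}=\eta^{1/24}$. $\square$

### 4.3 Proofs for Section 3

Now constants may depend on $j$ and $M$. We use the following special case of Klartag (2017, Theorem 1.2), applied to the function $1_A-\delta$.

**Needle decomposition.** *Consider a compact connected Riemannian manifold of dimension at least two with Ricci curvature at least $\kappa$. Let $A$ be a Borel set of normalized volume $\delta\in(0,1)$. Then the normalized volume is a mixture of probability measures, called needles, each of which gives mass $\delta$ to $A$. Each needle is the image, under a unit speed geodesic, of a density $e^{-V}$ on an open interval with $V''\ge\kappa$.*

Deducing dimension-free estimates from one-dimensional ones by localization follows Carbery and Wright (2001) and Nazarov, Sodin and Volberg (2003). For concentration bounds on Stiefel manifolds in terms of higher derivatives, see Götze and Sambale (2022). The additional point here is that the hypothesis of Theorem 3.1 itself bounds a derivative of even order.

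**Proof of Theorem 3.1.** Let $k:=2j$, $\ell:=\log(e/\delta)$ and
$$L:=\max_{\|u\|=1}\Big(\int(u^\top x)^kP_*(dx)\Big)^{1/k}.$$
Call a smooth curve $\theta$ in $\mathbb R^q$ *slow* if $\|\theta^{(i)}\|\le q^{-(i-1)/2}$ for $1\le i\le k$. For such a curve and $t\ge0$, let $\phi(s):=\int\exp(\mathbf it\,\theta(s)^\top x)P_*(dx)$. Faà di Bruno's formula and Hölder's inequality give
$$\Big|\phi^{(k)}(s)-(\mathbf it)^k\int(\theta'(s)^\top x)^ke^{\mathbf it\theta(s)^\top x}P_*(dx)\Big|\le C\sum_{r=1}^{k-1}(tL)^rq^{-(k-r)/2}.\tag{8}$$

*Step 1.* We show that
$$L^k\le C\ell^j\big(\epsilon\delta^{-k}+q^{-j}\big).\tag{9}$$
Assume $L>0$, and let $u$ attain the maximum. As $k$ is even, $\nu(dx):=L^{-k}(u^\top x)^kP_*(dx)$ is a probability measure. Write $\Theta=\theta_\omega(S)$ with the slow curves
$$\theta_\omega(s):=\sqrt q\,\big(\cos(s/\sqrt q)\,\omega+\sin(s/\sqrt q)\,u\big).$$
Here $\omega$ is uniform on the unit sphere of $u^\perp$. The variable $S$ is independent of $\omega$, with density proportional to $\cos^{q-2}(s/\sqrt q)$ on $|s|<\pi\sqrt q/2$. This density is bounded and has sub-Gaussian tails, uniformly in $q$.

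Put $W(\omega):=q\int(\omega^\top x)^2\nu(dx)$. The even moments of a coordinate of $\sqrt{q-1}\,\omega$ are at most the Gaussian ones, so Jensen's inequality gives $\mathbb E\exp(W/(6M))\le2$. Hence for $h:=C\sqrt\ell\ge1$,
$$\mathbb P(|S|>h\text{ or }W>h^2)\le\delta/2 .$$
If $kh/\sqrt q>1/4$, then (9) follows from $L^2\le M$. So assume the contrary.

Put $t:=1/(2h\sqrt M)$. By Fubini's theorem there is an $\omega$ with $W(\omega)\le h^2$ such that, for $\theta=\theta_\omega$, the set
$$\{s\in[-h,h]:|\phi(s)-\varphi_Q(te_1)|\le3\epsilon\}$$
has Lebesgue measure at least $c\delta$.

For $|s|\le h$ we have $\int(\theta(s)^\top x)^2\nu(dx)\le2W+2Ms^2\le4Mh^2$. Thus
$$\int\cos(t\,\theta(s)^\top x)\,\nu(dx)\ge1/2 .$$
Moreover $\|\theta'(s)-u\|\le h/\sqrt q$, so by Hölder's inequality,
$$\int|(\theta'(s)^\top x)^k-(u^\top x)^k|\,P_*(dx)\le kL^kh/\sqrt q\le L^k/4.$$
Now (8) yields, on $[-h,h]$,
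$$|\operatorname{Re}\phi^{(k)}|\ge(tL)^k/4-C\sum_{r=1}^{k-1}(tL)^rq^{-(k-r)/2}.$$
Either $tL\le Cq^{-1/2}$, or the right side is at least $(tL)^k/8$. In the second case Lemma 4.2(i), applied to $\operatorname{Re}(\phi-\varphi_Q(te_1))$, gives $(tL)^k\le C\epsilon\delta^{-k}$. Since $t^{-k}=C\ell^j$, inequality (9) holds in both cases.

*Step 2.* Let $A\subset SO(q)$ be the set where $D(\Gamma^\top P,Q)\le\epsilon$. The asserted bound decreases in $\delta$, so we may take $\delta=\mathbb P(A)$. The case $\delta=1$ is trivial.

Multiply Hilbert–Schmidt lengths by $\sqrt q$. The Ricci curvature becomes $(q-2)/(4q)\ge1/12$. The unit speed geodesics are $O(s)=O\exp(sB/\sqrt q)$, where $B^\top=-B$ and $\|B\|_{\rm HS}=1$. For every unit vector $u$, the curve $\sqrt q\,O(s)u$ is slow. Let $\gamma(s)$ consist of the first $d$ columns of $O(s)$. By (8), the functions
$$\phi_t(s):=e^{-\|t\|}\big(\varphi_{\gamma(s)^\top P}(t)-\varphi_Q(t)\big),\qquad t\in\mathbb R^d,$$
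satisfy $|\phi_t^{(k)}|\le C(L^k+q^{-j})$, uniformly in $t$.

Consider one needle of the decomposition for $A$. Its parameter $S$ may be taken to have mean zero; let $\sigma^2$ be its variance. By log-concavity, its density is at most $1/\sigma$ and $\mathbb P(|S|>\sigma y)\le e^{1-y}$ (Lovász and Vempala 2007, Section 5). Since $V''\ge1/12$, also $\mathbb P(|S|>y)\le2e^{-y^2/24}$ (Bakry, Gentil and Ledoux 2014, Chapter 5).

With $h:=\min(2\sigma\ell,7\sqrt\ell)$ we obtain $\mathbb P(|S|>h)\le\delta/2$. So the set $\{s\in[-h,h]:O(s)\in A\}$ has Lebesgue measure at least $\sigma\delta/2$, and on it $|\phi_t|\le\epsilon$ for all $t$. Lemma 4.2(ii) and a supremum over $t$ give
$$D(\gamma(s)^\top P,Q)\le C\epsilon\Big(\frac{|s|/\sigma+\ell}{\delta}\Big)^{k-1}+C(|s|+\sqrt\ell)^k(L^k+q^{-j}).$$
Integrate over the needle, using the two tail bounds, and then over the mixture. This gives
$$\mathbb ED(\Gamma^\top P,Q)\le C\epsilon(\ell/\delta)^{k-1}+C\ell^j(L^k+q^{-j}).$$
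Inserting (9) completes the proof. $\square$

**A family of examples.** Fix $d$, and let $\pi=\pi^{(q)}$ be a distribution on $[-\sqrt q,\sqrt q]$. Let $X=(\xi,Z')$ have independent parts, where $\xi\sim\pi$ and $Z'$ is standard Gaussian in $\mathbb R^{q-1}$, conditioned on $q/2\le\|Z'\|^2\le2q$. Then $q/2\le\|X\|^2\le3q$. The conditioning changes characteristic functions by $O(e^{-cq})$.

Put $N_q:=\sqrt q\,\Gamma^\top e_1$, which converges in law to $N\sim\mathcal N_{d,1}$, and
$$g_q(z):=q^j\big(\varphi_\pi(z/\sqrt q)-e^{-z^2/(2q)}\big).$$
With $z=t^\top N_q$,
$$q^j\big(\varphi_{\Gamma^\top P}(t)-e^{-\|t\|^2/2}\big)=g_q(z)\,e^{-(\|t\|^2-z^2/q)/2}+o(1)$$
uniformly in $t$ and $\Gamma$. The exponential factor on the right is at most one.

Suppose that $g_q\to g$ locally uniformly and that all $|g_q|$ are bounded by one polynomial. For bounded $N_q$ the weight $e^{-\|t\|}$ makes large $t$ negligible, whence
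$$q^jD(\Gamma^\top P,\mathcal N_{d,1})\ \to_{\mathcal L}\ \sup_te^{-\|t\|-\|t\|^2/2}\,|g(t^\top N)|.\tag{10}$$

Recall that the $m$-point Gauss–Hermite rule is a symmetric distribution with $m$ atoms. Its moments agree with those of $\mathcal N_{1,1}$ up to order $2m-1$, but not at order $2m$.

**Proof of Theorem 3.2.** Start from the $(2j+2)$-point rule, with atoms $\pm a_0,\dots,\pm a_j$. Add mass $\kappa q^{-j}/2$ at each of $\pm\sqrt q$. This changes the moments of orders $0,2,\dots,2j$ by at most $\kappa$.

The Vandermonde matrix $(a_l^{2i})_{0\le i,l\le j}$ is invertible. So these moments can be restored by symmetric changes of size $O(\kappa)$ in the original weights. For a small $\kappa>0$ depending only on $j$, the result is a probability distribution $\pi$ with standard Gaussian moments up to order $2j+1$.

Let $\varrho(z):=\cos z-\sum_{i=0}^j(-1)^iz^{2i}/(2i)!$, so that $|\varrho(z)|\le z^{2j+2}$. Then
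$$g_q(z)=q^j\int\varrho(zy/\sqrt q)\,(\pi-\mathcal N_{1,1})(dy)=\kappa\varrho(z)+O(z^{2j+2}/q).$$
Thus (10) holds with $g=\kappa\varrho$. The function $\Psi_j(s):=\kappa\sup_te^{-|t|-t^2/2}|\varrho(ts)|$ has the stated properties. $\square$

**Proof of Theorem 3.3.** Suppose that $n=o(q^j)$. Taking $u$ in the direction of the longest data vector shows that $L^{2j}\ge M^{-j}/n$ for $P=\widehat P$.

Let $Q$ and $\epsilon$ satisfy $\mathbb P(D(\Gamma^\top\widehat P,Q)\le\epsilon)\ge\alpha$. For large $q$, not depending on the data, $Q$ or $\epsilon$, inequality (9) with $\delta=\alpha$ forces $q^{-j}\le\epsilon\alpha^{-2j}$. Theorem 3.1 and the triangle inequality then give
$$\mathbb E\Delta_{34}\le2\,\mathbb ED(\Gamma^\top\widehat P,Q)\le C\big(\alpha^{-1}\log(e/\alpha)\big)^{2j}\epsilon .$$
As in Remark 2.7, the choice $Q=\Gamma_1^\top\widehat P$, $\epsilon=\Delta_{12}$ is admissible with probability at least $1-\alpha$, and then $\Delta_{12}>0$. This proves (1). Markov's inequality for $\Delta_{34}$ now shows that (B1) implies (B2).

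Conversely, suppose that $\log n/\log q\to\infty$ along a subsequence, to which we restrict attention. Fix $j\ge1$, and let $\pi$ be the $j$-point Gauss–Hermite rule. By Taylor's formula, (10) applies with $g$ a nonzero multiple of $z^{2j}$. So its limit is $c_j\|N\|^{2j}$ with $c_j>0$.

By the Vapnik–Chervonenkis bound (inequality (1) in Dümbgen and Zerial 2011), there are $n$ points in the support of $P$ such that $|\widehat P(H)-P(H)|\le C\sqrt{q/n}$ for all closed halfspaces $H$. They form a normalized data set. One-dimensional integration by parts on $[-\sqrt{3q},\sqrt{3q}]$ gives
$$\sup_\gamma D(\gamma^\top\widehat P,\gamma^\top P)\le Cq/\sqrt n=o(q^{-j}).$$

Hence the variables $D_i:=q^jD(\Gamma_i^\top\widehat P,\mathcal N_{d,1})$, $1\le i\le4$, converge jointly in law to $c_j\|N_i\|^{2j}$ with independent $N_i\sim\mathcal N_{d,1}$. Also $q^j\Delta_{12}\le D_1+D_2$ and $q^j\Delta_{34}\ge D_4-D_3$. Since $4^j-1>2j$,
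$$\liminf_q\ \mathbb P(\Delta_{34}>j\Delta_{12})\ \ge\ \mathbb P(\|N\|<1)^3\,\mathbb P(\|N\|>2)=:p>0 .$$
The number $p$ does not depend on $j$. Choose dimensions $q_1<q_2<\cdots$ such that, for the $j$-th construction in dimension $q_j$, the probability on the left is at least $p/2$. These data sets violate (B2). $\square$

## References

Anderson, G. W., Guionnet, A. and Zeitouni, O. (2010). *An Introduction to Random Matrices.* Cambridge University Press.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

Bélisle, C., Massé, J.-C. and Ransford, T. (1997). When is a probability measure determined by infinitely many projections? *Ann. Probab.* **25**, 767–786.

Bobkov, S., Chistyakov, G. and Götze, F. (2023). *Concentration and Gaussian Approximation for Randomized Sums.* Springer.

Bouleau, N. and Hirsch, F. (1991). *Dirichlet Forms and Analysis on Wiener Space.* De Gruyter.

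Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**, 233–248.

Cholaquidis, A. and Hernández-Banadik, M. (2026). Weak convergence from projections along a positive-measure set of directions. arXiv:2604.10310.

Cuesta-Albertos, J. A., Fraiman, R. and Ransford, T. (2007). A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.* **20**, 201–209.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* **12**, 793–815.

Dümbgen, L. and Zerial, P. (2011). On low-dimensional projections of high-dimensional distributions. arXiv:1107.0417.

Götze, F. and Sambale, H. (2022). Higher order concentration on Stiefel and Grassmann manifolds. arXiv:2208.07641.

Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Process. Appl.* **150**.

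Klartag, B. (2017). Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.* **249**; arXiv:1408.6322.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30**, 307–358.

Meckes, E. (2012). Projections of probability distributions: a measure-theoretic Dvoretzky theorem. In *Geometric Aspects of Functional Analysis*, Springer; arXiv:1102.3438.

Nazarov, F., Sodin, M. and Volberg, A. (2003). The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. *St. Petersburg Math. J.* **14**, 351–366.

Reeves, G. (2017). Conditional central limit theorems for Gaussian projections. *Proc. IEEE Int. Symp. Information Theory.*

*Sharp stability for restricted Cramér–Wold projections* (2026). Preprint, arXiv:2612.32456.

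Sudakov, V. N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.* **19**, 1578–1582.

Wee, T. L. H. and Tatikonda, S. (2023). Random projections beyond zero overlap. arXiv:2312.01248.
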